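\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\EA}{\operatorname{EA}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dev}{\operatorname{dev}}

\begin{document}
\title{Limits of the egalitarian allocation\\ when the optimal flow is not unique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heller and Krumke fix an optimal flow of an exchange, divide the profit of each trade between its two partners, and compute the egalitarian allocation by network flows. The result depends on which optimal flow was fixed. We determine how much of their approach survives when this flow is to be chosen fairly as well. Consider exchanges of a divisible good with at most $n$ contracts and profits per unit in $[1,\rho]$. We show that the best factor within which Lorenz dominance can be guaranteed is $\Theta(\min\{\rho,n,\log(n\rho)\})$, and that its supremum over $n$ is exactly $2\rho$. The deviation of the lexicographically maximal payment is at most $(n-1)/2$ times the smallest deviation, and this is sharp for $n\ge5$. Finally, deciding whether some optimal flow permits equal payments is as hard, up to polylogarithmic factors, as feasibility of linear programs with integer data and bounded variables. This holds with one sell price, two buy prices and at most three partners per contract. With one sell price, one buy price and no capacities on single trades, two maximum flow computations suffice.
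\end{abstract}

\section{Introduction}
An exchange has to decide which trades take place and how their profit is divided. For the second decision, Dutta and Ray proposed the \emph{egalitarian allocation} (EA). In a convex game it \emph{Lorenz dominates} the core: for every $k$, no core element gives more to its $k$ poorest players (cf.~\cite{DR}). Heller and Krumke \cite{HK} apply this concept to an energy exchange. They fix an optimal flow and let the two partners of each trade divide its profit. They then compute the EA by equal flow computations and show that it is an almost equal flow of smallest deviation.

Optimal flows are often not unique. If the profit of a trade is a buy price minus a sell price, then the total profit depends on how much each contract trades, but not on who trades with whom. The payments do depend on the flow. Take one seller and two identical buyers, each with one unit, and profit~$1$ per unit. Serving one buyer yields the EA $(\frac12,\frac12,0)$, while serving both equally yields $(\frac13,\frac13,\frac13)$. An egalitarian operator should therefore compare payments over \emph{all} optimal flows.

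We determine how far three features of \cite{HK} extend to this comparison. Let the exchange have $n$ contracts and profits per unit in $[1,\rho]$.
\begin{enumerate}
\item \emph{Lorenz dominance} survives only up to a factor. In the worst case this factor is $\Theta(\min\{\rho,n,\log(n\rho)\})$, and its supremum over $n$ is exactly $2\rho$ (Theorem~\ref{thm:lorenz}). So even if all trades are equally profitable, no rule guarantees a factor below~$2$.
\item \emph{Smallest deviation} and lexicographic maximality are no longer compatible. For $n\ge5$, the worst-case ratio of the two deviations is exactly $(n-1)/2$ (Theorem~\ref{thm:dev}).
\item \emph{Network flows} still describe all payments if there is one sell price, one buy price and no capacity on single trades (Theorem~\ref{thm:one}). With a second buy price, the optimal flows that permit equal payments can form any rational polytope, up to an affine bijection. The encoding has nearly linear size (Theorem~\ref{thm:univ} and Corollary~\ref{cor:lp}).
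\end{enumerate}
The first two results need no complexity assumption.

Dividing the profit trade by trade goes back at least to the pairwise solutions of S\'anchez-Soriano (cf.~\cite{SS03,SS06}). Our notion of approximate Lorenz dominance comes from Kumar and Kleinberg \cite{KK} and Goel and Meyerson \cite{GM}, as does the idea of working with geometrically spaced scales. For general convex sets, the bound of \cite{GM} is logarithmic in the ratio of the best average payment to the best minimum payment. In an exchange this ratio depends on the capacities, and it is unbounded even for fixed $n$ and $\rho$. Our bounds do not depend on the capacities. If players care about traded volume instead of profit, Lorenz dominant flows do exist (cf.~\cite{Meg,Fuj,BIMS}), and we use a version of this fact. Lexicographic and smallest-deviation payments have also been studied in the cores of assignment, flow and $b$-matching games (cf.~\cite{Vaz,GGSV,GTV}). There a coalition may re-optimize its trades, which leads to a different set of payments. Linear programs were encoded as two-commodity flows by Itai \cite{Itai}, with nearly linear size by Ding, Kyng and Zhang \cite{DKZ}, and as three-way transportation problems by De Loera and Onn \cite{DO}. Our encoding has a single good, and the requirement of equal payments takes the place of the second commodity. We know of no earlier bounds for the three questions above.

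Section~\ref{sec:prelim} fixes the model and the facts we use. Section~\ref{sec:main} treats the three questions in turn, and Section~\ref{sec:outlook} names what remains open.

\section{Preliminaries}\label{sec:prelim}
We write $a^+=\max\{a,0\}$. Logarithms have base~$2$ unless stated otherwise.

\subsection{Exchanges and Optimal Flows}
An \emph{exchange} consists of a set $N$ of $n\ge2$ \emph{contracts}, each a seller or a buyer, and a set $E$ of \emph{trades}. A trade $e$ is an edge from a seller to a buyer with a profit $c_e>0$ per unit. We merge source and sink into one node $o$, with an edge from $o$ to each seller and an edge from each buyer to $o$. Every edge has capacities $0\le l_e\le u_e<\infty$. A \emph{flow} is a circulation within these capacities, and we assume that one exists. This is the exchange graph of \cite{HK} with each connection through time point nodes written as one trade.

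The \emph{volume} $\vol_i(f)$ is the flow on the edge between $i$ and $o$. A flow is \emph{optimal} if it maximizes $\sum_{e\in E}c_ef_e$. Parallel trades of equal profit can be merged by adding their capacities, so we assume that there are none.

All our examples are of the following special kind. An exchange is \emph{plain} if each contract $i$ has one price and a \emph{quantity} $q_i$, every sell price is below every buy price, $c_e$ is the difference of the prices of the two ends of $e$, and the only restrictions are $f\ge0$ and $\vol_i(f)\le q_i$. Fix a number strictly between the sell and the buy prices, and let the \emph{weight} $w_i>0$ be its distance from the price of $i$. Then $c_{ij}=w_i+w_j$, and any positive weights arise in this way. The profit of $f$ is $\sum_iw_i\vol_i(f)$. Call $f$ \emph{saturating} if $\vol_i(f)=q_i$ for all $i$. Hence, \emph{if a plain exchange has a saturating flow, its optimal flows are exactly the saturating ones.}

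We use flow decomposition in the following form.

\begin{lemma}\label{lem:dec}
Let $f,f'$ be optimal flows of an exchange. Then $f'-f=\sum_ha_h\chi_h$ with at most $n^2$ terms, where $a_h>0$ and $\chi_h$ is the signed incidence vector of a simple cycle whose signs agree with those of $f'-f$. Moreover, $f+\sum_ha'_h\chi_h$ is optimal whenever $0\le a'_h\le a_h$ for all $h$.
\end{lemma}
\begin{proof}
The flows cannot differ on two parallel trades. Otherwise both trades would lie strictly within their capacities in $(f+f')/2$, and shifting flow to the more profitable one would improve an optimal flow. So $f'-f$ has at most $n^2/4+n\le n^2$ nonzero entries. The usual decomposition into cycles cancels at least one entry per cycle. Each vector $f+\sum_ha'_h\chi_h$ lies entrywise between $f$ and $f'$ and is thus a flow. As $f$ is optimal, no $\chi_h$ has positive profit. As $f'-f$ has profit zero, so has every $\chi_h$.
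\end{proof}

\subsection{Game Theory}
A \emph{split} of a flow $f$ divides each amount $c_ef_e$ into two nonnegative shares for the ends of $e$. The \emph{payment} $x_i$ is the sum of the shares of $i$. Let $C(f)$ be the set of payment vectors of all splits. These are the payments given by maximum flows in the profit sharing graph of \cite{HK}. By the max-flow min-cut theorem, $C(f)$ is the core of the convex game $v_f(S)=\sum_{e\subseteq S}c_ef_e$ (cf.~\cite{DP,HK}). Let $P_k(x)$ be the sum of the $k$ smallest entries of $x$. This function is monotone and concave, and
\begin{equation}\label{eq:prefix}
P_k(x)=\max_{\theta\in\R}\Bigl(k\theta-\sum_{i\in N}(\theta-x_i)^+\Bigr).
\end{equation}
Dutta and Ray \cite{DR} proved that the EA of a convex game exists, lies in the core and maximizes every $P_k$ over the core. Writing $\EA(f)$ for the EA of $v_f$, we thus have
\begin{equation}\label{eq:DR}
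P_k(\EA(f))=W_k(f):=\max_{x\in C(f)}P_k(x)\qquad(k=1,\dots,n).
\end{equation}
The function $W_k$ is defined for any nonnegative values on the trades. It is monotone and positively homogeneous.

A payment vector is \emph{attainable} if it lies in $C(f)$ for some optimal flow $f$. The attainable vectors form a polytope, because the conditions on $f$ and on the shares are jointly linear. In particular, lotteries over optimal flows give no new expected payments. Let $P_k^*$ be the maximum of $P_k$ on this polytope.

\begin{definition}
The \emph{Lorenz factor} of an exchange is the least $\alpha\ge1$ for which some attainable $x$ satisfies $\alpha P_k(x)\ge P_k^*$ for all $k$. We write $\alpha(n,\rho)$ for its supremum over all exchanges with at most $n$ contracts and $1\le c_e\le\rho$ for all trades.
\end{definition}

The \emph{lexicographically maximal} attainable vector $x^*$ maximizes the smallest entry, subject to this the second smallest, and so on. The \emph{deviation} of $x$ is $\dev(x)=\max_ix_i-\min_ix_i$. In the terms of \cite{HHK}, this is the deviation of an almost equal flow whose one homologous edge set carries the payments. If the optimal flow $f$ is unique, then by \eqref{eq:DR} the Lorenz factor is $1$, and $x^*=\EA(f)$ has the smallest deviation.

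\section{Application to Exchanges with Ties}\label{sec:main}

\subsection{Lorenz Dominance}
We begin with two upper bounds. The first one balances the volumes and ignores the prices. The balancing step adapts the known arguments of \cite{Meg,Fuj,BIMS} to the set of optimal flows.

\begin{lemma}\label{lem:2rho}
We have $\alpha(n,\rho)\le\min\{n,2\rho\}$.
\end{lemma}
\begin{proof}
For each $k$ take an attainable maximizer of $P_k$. By concavity and nonnegativity, their average $x$ satisfies $P_k(x)\ge P_k^*/n$.

For the second bound, let $D$ exceed all capacities, and let $f^\circ$ minimize $\sum_i(D-\vol_i(f))^2$ over the optimal flows. Let $f$ be any optimal flow, and decompose $f-f^\circ$ by Lemma~\ref{lem:dec}. A simple cycle has zero or two edges at $o$, so it changes zero or two volumes. By the choice of $f^\circ$, a cycle that raises the volume of some $i$ must lower the volume of some $j$ with $\vol_j(f^\circ)\le\vol_i(f^\circ)$. For $\theta\in\R$ put $S=\{i:\vol_i(f^\circ)<\theta\}$. No cycle raises the total volume of $S$, so
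\[
\sum_{i\in N}(\theta-\vol_i(f))^+\ \ge\ \sum_{i\in S}(\theta-\vol_i(f))\ \ge\ \sum_{i\in N}(\theta-\vol_i(f^\circ))^+.
\]
By \eqref{eq:prefix}, $P_k(\vol(f))\le P_k(\vol(f^\circ))$ for all $k$. Splitting every trade of $f^\circ$ in halves gives a payment $x\ge\vol(f^\circ)/2$, while every $y\in C(f)$ satisfies $y\le\rho\vol(f)$. Hence $P_k(y)\le2\rho P_k(x)$.
\end{proof}

For the next bound we serve each $k$ by cycles whose coefficients are comparable to $P_k^*$. Then only logarithmically many scales compete for the capacity of any one edge.

\begin{lemma}\label{lem:log}
We have $\alpha(n,\rho)\le4\lceil\log(n^5\rho)\rceil+32$.
\end{lemma}
\begin{proof}
Fix an optimal flow $f^0$. For each interval $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contains some $P_k^*$, select the smallest such $k$. Let $K$ be the set of selected indices.

\emph{One index.} Let $k\in K$ and $P=P_k^*$. Choose an optimal flow $f^k$ and $y\in C(f^k)$ with $P_k(y)=P$. Write $f^k-f^0=\sum_ha_h\chi_h$ as in Lemma~\ref{lem:dec}. Drop the cycles with $a_h<P/(2n^3\rho)$ and put
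\[
\Delta^k=\sum_{h\text{ not dropped}}\min\{a_h,2P\}\,\chi_h .
\]
The flow $f^0+\Delta^k$ is optimal. We claim that
\begin{equation}\label{eq:half}
W_k(f^0+\Delta^k)\ge P/2.
\end{equation}
For a trade $e$, let $\varepsilon_e$ be the sum of the coefficients of the dropped cycles through $e$. There are at most $n^2$ cycles with at most $n$ trades each, so $\sum_ec_e\varepsilon_e\le P/2$. Moreover,
\[
f^0_e+\Delta^k_e\ge\min\{f^k_e,2P\}-\varepsilon_e.
\]
Indeed, if $f^k_e\le f^0_e$, the left side is at least $f^k_e$. Otherwise all cycles through $e$ raise its flow. Then either one of them has $a_h\ge2P$ and $\Delta^k_e\ge2P$, or the left side equals $f^k_e-\varepsilon_e$.

Now take a split that yields $y$ and cap every share at $P$. Each contract keeps at least $\min\{y_i,P\}$. The $k$ smallest entries of $y$ are at most $P$, so the value of $P_k$ is still $P$. Since $c_e\ge1$, the capped shares of $e$ sum to at most $c_e\min\{f_e^k,2P\}$. After lowering them by at most $c_e\varepsilon_e$ in total, they can be paid from $c_e(f^0_e+\Delta^k_e)$. Over all trades this lowers $P_k$ by at most $P/2$, which proves \eqref{eq:half}.

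\emph{One edge.} Fix any edge $e$ and a direction, up or down. Let $\sigma$ be the slack of $f^0$ in this direction, that is, $u_e-f_e^0$ or $f_e^0-l_e$. Let $d_k\ge0$ be the amount by which $\Delta^k$ moves $e$ in this direction. Then
\[
d_k\le\sigma,\qquad d_k\le2n^2P_k^*,\qquad d_k=0\ \text{ if }P_k^*>2n^3\rho\sigma.
\]
The last statement holds because in that case every cycle of $\Delta^k$ has a coefficient above $\sigma$. Suppose $\sigma>0$. Any set of selected values $P_k^*$ sums to at most three times its largest element. So the indices $k\in K$ with $P_k^*\le\sigma/(2n^2)$ contribute at most $3\sigma$ to $\sum_kd_k$. For all other indices with $d_k>0$, the value $P_k^*$ lies in an interval whose ends have ratio $4n^5\rho$. There are at most $\log(4n^5\rho)+2$ such indices in $K$. Therefore
\begin{equation}\label{eq:slack}
\sum_{k\in K}d_k\le\gamma\sigma,\qquad\text{where }\gamma=\lceil\log(n^5\rho)\rceil+7.
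\end{equation}
This also holds for $\sigma=0$.

\emph{All indices.} Put $f=f^0+\frac1{\gamma+1}\sum_{k\in K}\Delta^k$. By \eqref{eq:slack} this is a flow, and it is optimal because each $\Delta^k$ has profit zero. The downward slack of a trade $e$ is at most $f_e^0$. So for every $k\in K$,
\[
f_e\ \ge\ f_e^0-\frac{\gamma f_e^0}{\gamma+1}+\frac{(\Delta_e^k)^+}{\gamma+1}\ \ge\ \frac{f_e^0+\Delta_e^k}{\gamma+1}.
\]
By \eqref{eq:DR} and \eqref{eq:half}, the single vector $x=\EA(f)$ satisfies $P_k(x)\ge P_k^*/(2\gamma+2)$ for all $k\in K$. For any $k$ with $P_k^*>0$ there is $k'\in K$ with $k'\le k$ and $P_{k'}^*\ge P_k^*/2$. Hence $P_k(x)\ge P_{k'}(x)\ge P_k^*/(4\gamma+4)$.
\end{proof}

For the lower bound we construct a plain exchange with $L$ groups of poor contracts. Each group gains from flow along its own route, and all routes share one unit of capacity.

Let $L\ge1$ and $M\ge2$ be integers and let $R\ge1$. Route $j\in\{1,\dots,L\}$ has an integer length $\ell_j\ge1$, an integer width $\omega_j\ge1$ and a scale $p_j\ge1$. We require that, for some $g$ and $\kappa$,
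\begin{equation}\label{eq:param}
2\ell_j\omega_j=g\quad\text{and}\quad p_j/\omega_j=\kappa M^j\qquad\text{for all }j.
\end{equation}
Route $j$ has sellers $a_{j,0},\dots,a_{j,\ell_j}$. Between two consecutive ones, say $a$ and $a'$, lies a \emph{stage}. It consists of $\omega_j$ pairs of a \emph{poor} buyer $b$ and a \emph{poor} seller $s$, one further seller $s'$ and two further buyers $b',b''$. The table lists the trades of a stage, together with flow values that depend on a parameter $t_j$. The first three trades exist for each poor pair.
\[
\begin{array}{c|cccccc}
\text{trade}&(a,b)&(s,b)&(s,b')&(s',b')&(s',b'')&(a',b'')\\\hline
\text{flow}&t_j/\omega_j&(1-t_j)/\omega_j&t_j/\omega_j&1-t_j&t_j&1-t_j
\end{array}
\]
The routes are joined by two buyers $B_0,B_1$ and a seller $H$:
\[
\begin{array}{c|cccc}
\text{trade}&(a_{j,0},B_0)&(a_{j,\ell_j},B_1)&(H,B_0)&(H,B_1)\\\hline
\text{flow}&1-t_j&t_j&\sum_jt_j&1-\sum_jt_j
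\end{array}
\]
The poor contracts of route $j$ have quantity $1/\omega_j$ and weight $p_j/2$. The sellers $a_{j,h}$ and the buyers $b'$ of route $j$ have weight $p_j(R-\frac12)$. All other weights are $\frac12$. The buyer $B_0$ has quantity $L$, and all other non-poor contracts have quantity $1$.

Finally, put $D=2\kappa RM^L$. Each non-poor contract has its quantity raised by $D$ and receives a \emph{private partner}, that is, a new contract which can trade only with it. The partner has weight $\frac12$ and quantity $D$.

All profits per unit lie in $[1,R\max_jp_j]$. If all $p_j=1$, they lie in $\{1,R\}$. Each route has $g$ poor contracts, and the total number of contracts is
\[
Lg+2\Bigl(4\sum_j\ell_j+L+3\Bigr)\le9Lg.
\]

\begin{lemma}\label{lem:lower}
The Lorenz factor of this exchange is at least
\[
\Bigl(1-\frac1M\Bigr)^2\Bigl(\frac1{2R}+\frac1L\Bigr)^{-1}.
\]
\end{lemma}
\begin{proof}
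For $t\ge0$ with $\sum_jt_j\le1$, the tables together with $D$ units on each private trade define a saturating flow. So the optimal flows are the saturating ones. In route $j$, the trades $(a,b)$ and $(s,b')$ have profit $Rp_j$ per unit, and $(s,b)$ has profit $p_j$ per unit. Put $\eta=1-1/M$.

Fix $k\le L$. Choose $t_j=0$ for $j<k$ and $t_j=\eta M^{k-j}$ for $j\ge k$, so that $\sum_jt_j\le1$. Give each poor contract the whole profit of its trade $(a,b)$ or $(s,b')$, and split the private trades in halves. Each poor contract of a route $j\ge k$ gets at least $Rp_jt_j/\omega_j=\eta\kappa RM^k$. Each non-poor contract, including the private partners, gets at least $D/2$, which is more. Only $(k-1)g$ contracts remain, so
\begin{equation}\label{eq:best}
P^*_{kg}\ge g\eta\kappa RM^k.
\end{equation}

Now let $f$ be any saturating flow and $x\in C(f)$. Every private trade carries $D$ units. Let $t_j\ge0$ be the total flow from $a_{j,0}$ to poor buyers. In each poor pair, saturation of $b$ and $s$ gives $f_{ab}=f_{sb'}$. Saturation of $b',s',b'',a'$ then shows, stage by stage, that every stage of route $j$ has the same total $t_j$, and that $a_{j,\ell_j}$ sends $t_j$ to $B_1$. Hence $\sum_jt_j\le1$. The trades that involve the poor contracts of route $j$ have total profit
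\[
\ell_jp_j(2Rt_j+1-t_j)\le g\kappa M^j\bigl(Rt_j+\tfrac12\bigr).
\]
The value $P_{kg}(x)$ is at most the total payment to the poor contracts of the routes $1,\dots,k$. Thus
\[
\sum_{k=1}^LM^{-k}P_{kg}(x)\le g\kappa\sum_{j=1}^L\bigl(Rt_j+\tfrac12\bigr)\sum_{k\ge j}M^{j-k}\le\frac{g\kappa}{\eta}\Bigl(R+\frac L2\Bigr).
\]
If $\alpha P_{kg}(x)\ge P_{kg}^*$ for all $k$, then by \eqref{eq:best} the left side is at least $Lg\eta\kappa R/\alpha$. This gives $\alpha\ge\eta^2LR/(R+L/2)$, as claimed.
\end{proof}

\begin{theorem}[Lorenz Factor]\label{thm:lorenz}
For all $n\ge2$ and $\rho\ge1$,
\[
\alpha(n,\rho)=\Theta\bigl(\min\{\rho,\ n,\ \log(n\rho)\}\bigr)
\]
with absolute constants. Moreover, $\sup_n\alpha(n,\rho)=2\rho$ for every $\rho\ge1$. Both statements remain true if only plain exchanges are allowed.
\end{theorem}
\begin{proof}
The upper bounds are Lemmas~\ref{lem:2rho} and~\ref{lem:log}. For the lower bounds we apply Lemma~\ref{lem:lower} with two choices of parameters that satisfy \eqref{eq:param}.

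First take $R=\rho$, $p_j=1$, $\omega_j=M^{L-j}$ and $\ell_j=M^{j-1}$. All profits per unit lie in $\{1,\rho\}$, and the bound tends to $2\rho$ as $L,M\to\infty$. For $M=2$ there are at most $9L2^L\le9\cdot4^L$ contracts, and the bound is at least $\min\{\rho,L\}/6$. With $L=\lfloor\log_4(n/9)\rfloor$ we get $\alpha(n,\rho)=\Omega(\min\{\rho,\log n\})$.

Next take $M=2$, $R=L$, $p_j=2^{j-1}$ and $\omega_j=\ell_j=1$. There are at most $18L$ contracts, all profits per unit lie in $[1,4^L]$, and the bound is $L/6$. With $L=\lfloor\min\{n/18,\log_4\rho\}\rfloor$ we get $\alpha(n,\rho)=\Omega(\min\{n,\log\rho\})$.

If the stated $L$ is below $1$ in either case, the respective estimate follows from $\alpha(n,\rho)\ge1$. Since $\log(n\rho)\le2\log\max\{n,\rho\}$, the first estimate proves the claim for $n\ge\rho$, and the second proves it for $\rho\ge n$.
\end{proof}

\subsection{Smallest Deviation}
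For a fixed flow, the lexicographically maximal payment has the smallest deviation \cite{HK}. Over all optimal flows this fails by a linear factor, even if the buy prices are almost equal.

\begin{theorem}[Deviation]\label{thm:dev}
In every exchange with $n$ contracts, every attainable $y$ satisfies
\[
\dev(x^*)\le\frac{n-1}{2}\dev(y).
\]
For each $n\ge5$ the constant is best possible, even for plain exchanges with one sell price and two arbitrarily close buy prices.
\end{theorem}
\begin{proof}
Let $V$ be the optimal profit. We may assume $V>0$. We have
\[
V\le n\min_iy_i+(n-1)\dev(y)\le n\min_ix_i^*+(n-1)\dev(y).
\]
In a split that yields $x^*$, a richest contract has a positive share of some trade. Its partner in this trade is equally rich, since otherwise passing on a small amount would improve $x^*$ lexicographically. Hence $V\ge n\min_ix_i^*+2\dev(x^*)$, and the inequality follows.

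For sharpness let $0<\varepsilon<1$, $\theta=1/(n-3)$ and $Q=(2+(n-1)\theta)/(1-\varepsilon)$. All sell prices are $0$. Buyer $b$ has price $1$ and quantity $n-2$. Buyer $b'$ has price $1-\varepsilon$ and quantity $Q$. Two sellers $a$ and $s$ with quantities $1$ and $Q$ can trade with both buyers. In addition, $b$ has $n-4$ private partners of quantity $1+1/(n-4)$ each. The saturating flows fill the private trades and are otherwise given by
\[
f_{ab}=1-t,\qquad f_{ab'}=f_{sb}=t,\qquad f_{sb'}=Q-t\qquad(0\le t\le1).
\]

At $t=0$, the trades of $a$, $b$ and the private partners have total profit $n-2$, and each of these $n-2$ contracts can be paid $1$. Then $s$ and $b'$ can get $1+(n-1)\theta/2$ each. For $t>0$, seller $a$ gets at most $1-\varepsilon t<1$. So the payment just described is $x^*$, and $\dev(x^*)=(n-1)\theta/2$.

At $t=1$, give $a$ the profit $1-\varepsilon$ of $(a,b')$. Let each private partner keep $1+\theta$, and give $b$ the rest of the private trades and all of $(s,b)$. Then $b$ gets $2-(n-4)\theta=1+\theta$. Halving $(s,b')$ gives $1+\theta+\varepsilon/2$ to both of its ends. This payment has deviation $\theta+3\varepsilon/2$. The ratio of the two deviations tends to $(n-1)/2$ as $\varepsilon\to0$.
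\end{proof}

\subsection{Computation by Network Flows}
Call an optimal flow \emph{equalizing} if it has a split that pays all contracts the same amount. By \eqref{eq:DR}, this means that its EA is constant. An equalizing flow exists if and only if $x^*$ is constant, and if and only if the smallest attainable deviation is zero. So any algorithm that computes $x^*$, or approximates the smallest deviation within any factor, also decides whether an equalizing flow exists.

With one price on each side, the choice of the flow and the choice of the split fit into one network. Scale the profit per unit to $1$, and take two nodes $i',i''$ and a \emph{payment edge} $(i',i'')$ for each contract $i$. Join a source to $s'$ with capacity $q_s$ for each seller $s$, and join $b''$ to a sink with capacity $q_b$ for each buyer $b$. For each trade $(s,b)$ add the edges $(s',b')$ and $(s'',b'')$. Only the edges at the source and the sink have upper capacities.

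\begin{theorem}[One Buy Price]\label{thm:one}
In a plain exchange with one sell price and one buy price, the attainable vectors are exactly the vectors of values that maximum flows of this network take on the payment edges. Two maximum flow computations decide whether an equalizing flow exists.
\end{theorem}
\begin{proof}
Read the flow on $(s'',b'')$ as the share of $s$ in the trade $(s,b)$, and the flow on $(s',b')$ as the share of $b$. This is a bijection between flows in the network and pairs of a flow in the exchange and a split of it. The payment edge of $i$ carries $x_i$, and the flow value equals the total profit $\sum_ix_i$. This proves the first claim. For the second, compute the maximum flow value $V$. Then test whether there is a flow with exactly $V/n$ on every payment edge.
\end{proof}

For polynomially bounded integer quantities, this takes almost linear time (cf.~\cite{Chen}). We now show what a second buy price can express. Let
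\[
Z=\{z\in\R^d: Az=r,\ 0\le z\le\bar z\},
\]
where $r$ and $\bar z\ge0$ are integral and $A\in\{0,\pm1\}^{m\times d}$. Assume that $A$ has $\nu$ nonzero entries, at most three in each row, and no zero row or column. Let $U\ge1$ be an integer bound on all $|r_i|$ and $\bar z_j$, and put $\lambda=4U$. We build a plain exchange in which all sell prices are $0$.

\emph{Columns.} For each nonzero entry $A_{ij}$ create two sellers $s^+_{ij}$ and $s^-_{ij}$. Arrange the sellers of column $j$ in a ring with alternating signs. Between each two consecutive sellers put a buyer, called a \emph{link}, who can trade with both. The prices of the links alternate between $1$ and $2$, so each of these \emph{ring sellers} has one link of each price. A link of price $1$ has quantity $4\lambda-2\bar z_j$ and a private partner of quantity $2\lambda$. A link of price $2$ has quantity $\lambda+\bar z_j$ and a private partner of quantity $\lambda$.

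\emph{Rows.} For each row $i$ create two \emph{row buyers} $B_i$ and $B_i'$ of price $1$ and quantity $\lambda$. If $A_{ij}=1$, join $s_{ij}^+$ to $B_i$ and $s_{ij}^-$ to $B_i'$. If $A_{ij}=-1$, join them the other way round. Put
\[
\tau(B_i)=r_i+\sum_{j:A_{ij}=-1}\bar z_j,\qquad\tau(B_i')=-r_i+\sum_{j:A_{ij}=1}\bar z_j.
\]
These numbers lie in $[-U,\lambda]$. For each row buyer $B$, choose nonnegative integers $\beta_s$ for its sellers with sum $\lambda-\tau(B)$. Ring seller $s$ has quantity $\lambda+\beta_s$.

\emph{Reference pair.} Add a seller and a buyer of price $1$, both of quantity $2\lambda$, who can trade only with each other.

The exchange has $n=6\nu+2m+2$ contracts, each with at most three trades. All quantities are integers of size at most $16U$.

\begin{theorem}[Two Buy Prices]\label{thm:univ}
There is an affine bijection between $Z$ and the set of equalizing flows of this exchange. Each $z_j$ is the flow on one fixed trade, and integer points correspond to integral flows.
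\end{theorem}
\begin{proof}
We first record two totals. Each nonzero entry accounts for one link of each price, and $(4\lambda-2\bar z_j)+2(\lambda+\bar z_j)=6\lambda$. So the sum of price times quantity over all buyers is $n\lambda$. Next, $\tau(B_i)+\tau(B_i')=\sum_{j:A_{ij}\ne0}\bar z_j$. So the sellers and the buyers have the same total quantity, namely
\[
(5\nu+2m+2)\lambda-\sum_{(i,j):A_{ij}\ne0}\bar z_j.
\]

Let $f$ be equalizing, and fix a split with equal payments. The reference pair has profit $2\lambda$ in every optimal flow, so the common payment is $\lambda$ and the total profit is $n\lambda$. By the two totals, $f$ saturates all buyers and hence all sellers.

The private trade of a link has profit $2\lambda$, which already equals the joint payment of the link and its partner. Thus the link has no share in its other trades. The trades of a row buyer have total profit $\lambda$, so the row buyer receives all of it. Therefore a ring seller receives exactly the profit of its trades with its two links. Let $y_s$ be the amount that ring seller $s$ sends to its link of price $2$. Its payment is $\lambda$ and its volume is $\lambda+\beta_s$, so it sends
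\begin{equation}\label{eq:ring}
y_s,\qquad\lambda-2y_s,\qquad\beta_s+y_s
\end{equation}
to its link of price $2$, its link of price $1$ and its row buyer, respectively. For a link of either price between $s$ and $\tilde s$ in column $j$, saturation now reads $y_s+y_{\tilde s}=\bar z_j$. Hence there is $z_j\in[0,\bar z_j]$ with
\begin{equation}\label{eq:lit}
y_s=z_j\ \text{ for all }s=s_{ij}^+,\qquad y_s=\bar z_j-z_j\ \text{ for all }s=s_{ij}^-.
\end{equation}
Saturation of a row buyer $B$ says that the values $y_s$ of its sellers sum to $\tau(B)$. For both $B_i$ and $B_i'$ this is the equation $(Az)_i=r_i$. So $z\in Z$, and $z$ determines $f$.

Conversely, let $z\in Z$. Define a flow by \eqref{eq:ring} and \eqref{eq:lit}, and fill the private trades and the trade of the reference pair. All values are nonnegative since $0\le y_s\le U$. By the equations just derived, the flow is saturating and hence optimal. Halve the private trades and the reference trade, give each row buyer the profit of its trades, and give the remaining trades to the ring sellers. Every contract is paid $\lambda$. Finally, the formulas \eqref{eq:ring} and \eqref{eq:lit} are affine with integer coefficients, which proves the remaining claims.
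\end{proof}

\begin{corollary}\label{cor:lp}
Consider plain exchanges with sell price $0$, buy prices in $\{1,2\}$, at most three trades per contract and integer quantities of size at most $q$.
\begin{enumerate}
\item Every rational polytope is affinely isomorphic to the set of equalizing flows of such an exchange, for some $q$.
\item Suppose that the existence of an equalizing flow can be decided in time $\O(n^a\operatorname{polylog}(nq))$, where $a\ge1$. Then feasibility of any system $Az=r$, $0\le z\le\bar z$ with integer data of absolute value at most $X$, and with $\nu$ nonzero entries and no zero row or column in $A$, can be decided in time $\O(\nu^a\operatorname{polylog}(\nu X))$.
\item Deciding whether an integral equalizing flow exists is NP-complete, even for $q=16$.
\end{enumerate}
\end{corollary}
\begin{proof}
We bring a system as in the second claim into the form used above by a standard transformation (cf.~\cite{Itai,DKZ}). We may assume $\bar z\ge0$. Introduce variables for the multiples $2^hz_j$ with $h\le\log X$. Each doubling takes two equations, $\xi'-\xi=0$ and $\xi''-\xi-\xi'=0$. By binary expansion of the coefficients, the left side of each row becomes a difference of two sums of such variables. Evaluate both sums with one new variable for each partial sum. Every new variable is a nonnegative integer combination of the $z_j$. We take its value at $\bar z$, which is at most $\nu X^2$, as its upper bound. The new system has $\O(\nu\log(2X))$ nonzero entries, all equal to $\pm1$ and at most three per row. Its solution set is affinely isomorphic to the old one.

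Theorem~\ref{thm:univ} now gives the second claim. It also gives the first, since a translation and slack variables bring every rational polytope into the stated form.

For the third claim, it is NP-complete to decide whether equations of the form $z_i+z_j+z_k=1$ have a common $0/1$ solution (one-in-three satisfiability without negations, cf.~\cite{GJ}). Apply Theorem~\ref{thm:univ} with $U=1$. The problem is in NP, since optimality of a given flow and the existence of an equal split can be checked by flow computations.
\end{proof}

The second claim concerns the exponent of the running time. For a divisible good the problem is itself a linear program, and strongly polynomial algorithms for linear programming have recently been announced (cf.~\cite{SPLP}). The corollary shows that a nearly linear algorithm for two buy prices would give one for all such systems.

\section{Outlook}\label{sec:outlook}
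For a fixed optimal flow, one payment is Lorenz dominant, has the smallest deviation and can be found by network flows. We have determined what remains of each property when the optimal flow is chosen as well. Two questions stay open. One is the exact value of $\alpha(n,\rho)$ for finite $n$, which we know only up to a constant factor. The other is whether the lower bounds persist when every seller can trade with every buyer, since our examples rely on restricted trading partners.

\end{document}
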